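# Self-Localization and Distribution Learning of a Smooth Random Field in Two or More Dimensions with Location-Unaware Mobile Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A location-unaware mobile sensor can learn the distribution of a random field along a path, because the index of a sample nearly determines its location. This fails on a random walk in the plane or in space. We ask: *can the locations be recovered from the scalar readings themselves, when the field and the step distribution are both unknown?* They can in every dimension $d\ge2$, given noiseless readings of a smooth, non-degenerate random field that stays fixed during the walk. With probability tending to one, a single diffusive walk of order $n$ steps determines any given sampling location, and the field near the walk, with error $n^{-\kappa+\varepsilon}$ up to one affine map. The exponent $\kappa$ is $1/4$ in the plane, $1/8$ in space, and of order $1/\log d$ in general. For localization it is optimal in every dimension: with Gaussian steps it cannot be improved even if the field is known. In a convex polytope with no linear symmetry about the starting point, $n^\alpha$ sensors per trial remove the affine ambiguity, for any fixed $\alpha\in(0,1]$. Then $N$ trials give the distribution at every location with error $\mathcal O(n^{-\kappa+\varepsilon}+N^{-1/2})$.

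## 1 Introduction

Environment monitoring often requires the distribution of a quantity $X(s)$, such as a pollutant concentration, at each point $s$ of a region. Mobile sensors cover a region cheaply, but positioning is costly, and satellite positioning is unavailable indoors and under water. Pai and Kumar [2019] showed that positioning is unnecessary along a path. Their method rests on the fact that the $j$th of $M$ samples on a directed walk in $[0,1]$ lies near $j/M$. They left open the sampling of 2-D fields by multiple location-unaware sensors.

On a planar random walk, the location of the $j$th sample is spread over the whole region at any sampling rate. This leads to the following question: *can a sensor that records one number per step, from an unknown field, work out where it has been in $d$ dimensions?*

It can, by the following mechanism. For isotropic steps, the quadratic variation of the readings reveals $|\nabla X|^2$ at the sensor's location, which serves as a second coordinate. The covariations of these two coordinates reveal two more, and so on. The number of coordinates grows quadratically in each round, while the accuracy exponent is halved. Once there are $d$ coordinates, one further round reveals the metric.

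The main results are as follows. They assume noiseless readings of a smooth, non-degenerate field that is fixed during each trial (Section 2).

1. From one walk of order $n$ steps, any given sampling location and the field near the walk are recovered with error $n^{-\kappa+\varepsilon}$, up to an affine map (Theorem 1).
2. In a convex polytope with no linear symmetry about the starting point, $n^\alpha$ sensors recover the whole field without ambiguity. Its cumulative distribution function (CDF) is learned at every point with error $\mathcal O(n^{-\kappa+\varepsilon}+N^{-1/2})$ from $N$ trials (Theorem 2).
3. With Gaussian steps, no method localizes with error $o(n^{-\kappa})$, even when the field is known (Theorem 3).
4. The exponent is $1/4$ for $d=2$, $1/8$ for $d=3,4$, $1/16$ for $5\le d\le9$, and of order $1/\log d$ in general (Theorem 4).

The estimator is a search over explanations of the data, and no claim of computational efficiency is made.

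*State of the art:* Bandlimited fields sampled on an unknown renewal process are treated in Kumar [2017]. Pai [2023] improved the one-dimensional CDF error to $\mathcal O(n^{-1/2}+N^{-1/2})$. Rastogi and Kumar [2017] studied 2-D random paths by simulation. Scenery reconstruction concerns what an infinitely long walk reveals about a coloring (Benjamini and Kesten [1996], Löwe and Matzinger [2002]), and Gross [2020] treats drifted Brownian motion on a torus. Burdzy [1993] recovers a one-dimensional path from iterated Brownian motion. Singer and Coifman [2008] recover a hidden diffusion from local covariances, given observations that already embed the state. Delay embeddings of a scalar series (Takens [1981]) have recently been studied for stochastic dynamics by Garcia et al. [2026]. We know of no earlier rates for recovering a multidimensional walk from one unknown scalar field.

Several ideas are borrowed. Reading the metric from local covariances is the idea of Singer and Coifman. The first two rounds correspond to estimating volatility (Foster and Nelson [1996]) and volatility of volatility (Vetter [2015]), and the statistic $W$ below is that of Zhou [1996]. Inequality (6) is in the spirit of the lemma of Norris [1986]. The lower bound uses coupling by change of measure, as in Wang [2011].

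## 2 Sensing model and spatial field properties

Let $\mathcal P\subset\mathbb R^d$, $d\ge2$, be a known compact convex polytope with $0$ in its interior. A sensor visits the locations
$$S_0=0,\qquad S_j-S_{j-1}=\frac vn+\frac{\zeta_j}{\sqrt n}.$$
The $\zeta_j$ are i.i.d., with mean zero, all moments finite, and covariance $\Sigma$ whose eigenvalues lie in $[1/\lambda,\lambda]$. The sampling rate $n$ and the bound $\lambda\ge1$ are known. The drift $v$, the matrix $\Sigma$ and the law of $\zeta$ are unknown.

The sensor stops on leaving the region, so that $S_0,\dots,S_M\in\mathcal P$ and $S_{M+1}\notin\mathcal P$. It reports only $Y_j=X(S_j)$ for $0\le j\le M$. In one trial, $m\le n$ sensors sample the same realization of $X$, moving independently of each other and of $X$. The sensor index is suppressed. There are $N$ independent trials.

Write $T^kf(s)$ for the vector of all partial derivatives of $f$ at $s$ of order at most $k$. The following is assumed.

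**(A1)** $X$ is infinitely differentiable on $\mathbb R^d$, and $\mathbb E\|X\|_{C^k}^p<\infty$ for all $k,p$.

**(A2)** For all $k,q$ there is $C$ with the following property. If $s_1,\dots,s_q\in\mathcal P$ are at mutual distances at least $r\in(0,1]$, then $(T^kX(s_i))_{i\le q}$ has a density bounded by $Cr^{-C}$.

These conditions are stronger than the Lipschitz condition used on a path. Some non-degeneracy is needed, since a field that depends on one coordinate cannot reveal the others. Throughout, the laws of $X$ and $\zeta$ and the drift $v$ are fixed as $n\to\infty$, and constants may depend on them.

For an example, let $X=X_0+X_1$, smoothly cut off away from $\mathcal P$. Here $X_0$ is any field satisfying (A1), and $X_1$ is an independent bandlimited stationary Gaussian field whose spectral density is bounded below near the origin. To check (A2), take a real Schwartz function $\phi$ with spectrum in that neighborhood and with $\phi\ge1/2$ on $\mathcal P$. Let $l$ be a linear combination of the derivatives in (A2) with unit coefficient vector. Hermite interpolation gives a polynomial $P$ of bounded degree, with coefficients $\mathcal O(r^{-C})$, such that $l(P\phi)=1$. By Cauchy–Schwarz in the Fourier domain, $1\le C\|P\phi\|_2^2\operatorname{Var}l(X_1)$. This bounds the covariance matrix below by a power of $r$.

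## 3 Localization and distribution-learning algorithm

Let $\Gamma(u,w)=\nabla u^T\Sigma\nabla w$. For a function $f$, define lists of *features*
$$\Phi_0=(f),\qquad \Phi_{\ell+1}=\big(f,\ \Gamma(u,w)\text{ for unordered pairs }u,w\in\Phi_\ell\big),$$
where $u=w$ is allowed. Each list contains the previous one. Their lengths are $a_\ell=1,2,4,11,67,\dots$, with $a_{\ell+1}=1+a_\ell(a_\ell+1)/2$. Let $G_\ell$ be the matrix $(\Gamma(u,w))_{u,w\in\Phi_\ell}$. Define
$$L=\min\{\ell:\nabla\Phi_\ell(0)\text{ has rank }d\text{ for some }f\},\qquad \kappa=2^{-L-1}.\tag1$$
A linear change of variables shows that $L$ depends only on $d$. It is finite by Theorem 4.

The features are estimated on longer and longer blocks. Put $q_\ell=\lceil n^{2^{-\ell-1}}\rceil$, $b_0=1$, $b_{\ell+1}=q_\ell b_\ell$, and $\tau_\ell=b_\ell/n\asymp n^{-2^{-\ell}}$. Starting from $Z^0_k=Y_k$, compute
$$W^\ell_k=(Z^\ell_{k+3}-Z^\ell_k)(Z^\ell_{k+2}-Z^\ell_{k+1})^T,\qquad Z^{\ell+1}_k=\Big(Y_{kb_{\ell+1}},\ \frac1{\tau_{\ell+1}}\sum_{i=kq_\ell}^{(k+1)q_\ell-4}W^\ell_i\Big),\tag2$$
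keeping the upper triangular entries of the sum. An omitted level means level $L$. Let $\delta=\sqrt\tau\asymp n^{-\kappa}$.

A *candidate* consists of a function $g$ on $\mathbb R^d$, a covariance $\tilde\Sigma$ with eigenvalues in $[1/\lambda,\lambda]$, and points $\gamma_0=0,\gamma_1,\dots,\gamma_M\in\mathcal P$ for each sensor. Let $\Phi^g,G^g$ be formed from $g$ and $\tilde\Sigma$. The candidate has *order* $K$ if, with $H=n^{1/K}$,
$$\begin{gathered}\|g\|_{C^K}\le H,\qquad g(\gamma_j)=Y_j,\qquad |\gamma_i-\gamma_j|\le H\sqrt{|i-j|/n},\qquad \operatorname{dist}(\gamma_M,\partial\mathcal P)\le H/\sqrt n,\\ |Z_k-\Phi^g(\gamma_{kb})|\le H\delta,\qquad \Big|\sum_{k\in I}\big(W_k-\tau G^g(\gamma_{kb})\big)\Big|\le H\delta.\end{gathered}\tag3$$
These conditions are required for all sensors, all indices at which the quantities are available, and all index intervals with $|I|\le1/\tau$. A candidate of a given order also has every lower order exceeding $L$.

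The algorithm returns a measurably chosen candidate of the highest order in $[L+1,n]$, and zero if there is none. Its field and locations are denoted by $\hat X$ and $\hat S_j$. The first result applies even to a single sensor.

**Theorem 1.** *Assume (A1), (A2) and $1\le m\le n$. Let $\varepsilon>0$, and let $c>0$ be sufficiently small. For all large $n$ there is a random affine map $A$, whose linear part has singular values in $[1/\lambda,\lambda]$, with the following properties.*

*(a) For each sensor and each $j$,*
$$\mathbb P\big(j\le M,\ |\hat S_j-AS_j|>n^{-\kappa+\varepsilon}\big)\le n^{-c}.$$

*(b) With probability at least $1-1/n$, all samples satisfy $|\hat S_j-AS_j|\le n^{-c}$, and $|\hat X(As)-X(s)|\le n^{-\kappa+\varepsilon}$ for all $s$ within $n^{-2c}$ of a sampling location.*

*Proof.* Assume $\varepsilon<\kappa$. Put $d'=d+d(d+1)/2$, take an even $k_0$ with $\varepsilon(k_0/2-d')\ge12$, and set
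$$\mu=n^{-\varepsilon/4},\qquad\rho=\mu^{1/(k_0+9)},\qquad\eta=\rho^{1/10},\qquad r=n^{-2c}.$$
Thus $\delta\le\mu^4$ for large $n$. Let $c$ be small enough that $r\ge\eta$ and Appendix C applies. Next take an integer $D$ with $r^{(D-k_0-1)/2}\le1/n$. Finally take a large $K\ge D+L+2$ and put $H=n^{1/K}$.

Write $x\lesssim y$ if $x\le H^Cy$ for large $n$, with $C$ independent of $K$. Since $K$ is chosen last, these factors can be made smaller than any prescribed power of $n$. An event is *overwhelming* if its complement has probability $\mathcal O(n^{-p})$ for every $p$. For an affine map, put $\|A\|=|A0|+|\nabla A|$.

*Step 1: the truth is a candidate.* Continue each walk beyond its exit. In each block of $n$ steps it moves farther than the diameter of $\mathcal P$ with probability bounded below. Hence $M<nH-1$ is overwhelming.

By (A1), the moment bounds for sums of steps, and (12) and (13) in Appendix A, Markov's inequality and a union bound show that $(X,\Sigma,S)$ satisfies (3) with overwhelming probability. The increment bound in (3) holds in the same way up to index $nH$, and it gives $M\gtrsim n$. On this event the returned candidate $(g,\tilde\Sigma,\gamma)$ also has order $K$.

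Change coordinates by $\Sigma^{-1/2}$ for the truth and by $\tilde\Sigma^{-1/2}$ for the candidate. Both covariances become the identity, (A1) and (A2) persist, and constant factors are absorbed into $H$. Call the true field $f$. Subtract the two versions of (3), and use the increment bounds to pass from blocks to individual samples. This gives
$$|\Phi^g(\gamma_j)-\Phi^f(S_j)|\lesssim\delta\qquad(j\le M),\tag4$$
$$\Big|\frac1n\sum_{j\in I}\big(G^g(\gamma_j)-G^f(S_j)\big)\Big|\lesssim\delta\qquad(I\subset[0,M]\text{ an interval},\ |I|\le n).\tag5$$

*Step 2: four facts from the appendices.* The following hold together with probability $1-\mathcal O(n^{-2})$.

First, values along the walk control a smooth function on a ball (Appendix B). For an index interval $I$, let $\|u\|_I=|I|^{-1}\max_{I'}|\sum_{i\in I'}u(S_i)|$, the maximum being over subintervals. Suppose that $|I|=n\sigma^2$ with $n^{-1/4}\le\sigma\le1$, that $j\in I$ and $R\ge H$, and that $|\nabla^Du|\le\Lambda$ on the ball $B(S_j,R\sigma)$. Then on that ball
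$$\max_{i<D}\sigma^i|\nabla^iu|\lesssim R^D\big(\|u\|_I+\Lambda\sigma^D\big).\tag6$$
This holds simultaneously for all such $I,j,R,u$.

Second, by (1) we can fix $d$ entries $\Psi$ of $\Phi$ such that $J=\det\nabla\Psi^f$ is a nonzero polynomial in the derivatives of $f$. By Appendix C,
$$\sup_{B(s,r)}|J|\ge\sqrt\eta\qquad\text{for all }s\in\mathcal P.\tag7$$

Third, $f$ has no approximate local symmetry (Appendix C). For all $s\in\mathcal P$ and all isometries $U$ with $|Us-s|\le\sqrt r$,
$$\|U-\mathrm{Id}\|\lesssim\mu^{-1}\big|T^{k_0}(f\circ U-f)(s)\big|.\tag8$$

Fourth, call $j\le M$ *good* if $|J(S_j)|\ge\eta$. By Appendix D, each good $j$ has an isometry $A_j$ with
$$|\gamma_i-A_jS_i|\lesssim\delta\rho^{-4}\qquad\text{for }i\in I_j:=\{i\in[0,M]:|i-j|\le n\rho^2\}.\tag9$$

It remains to show that the $A_j$ agree, although the walk may cross the set $\{J=0\}$. Put $u_j=g\circ A_j-f$. Since $g(\gamma_i)=f(S_i)$, (9) gives $|u_j(S_i)|\lesssim\delta\rho^{-4}$ on $I_j$. By (6),
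$$|T^{k_0}u_j(S_j)|\lesssim\delta\rho^{-4-k_0}.\tag{10}$$

*Step 3: long runs of good indices.* Cut $[0,M]$ into *stretches* of between $nr^2$ and $2nr^2$ indices. In a stretch, let $z$ maximize $|J(S_i)|$, call it the *center*, and let $J_*$ be the maximum.

Apply (6) to $J$ with $R=H$. It gives $|J|+r|\nabla J|\lesssim J_*+r^D$ on a ball containing $B(S_z,r)$ and all locations of the stretch. By (7), $J_*\gtrsim\sqrt\eta$, and so $|\nabla J|\lesssim J_*/r$ on that ball. Thus $z$ lies in an interval $V$ with $|V|\gtrsim nr^2$ on which $|J(S_i)|\ge J_*/2\ge\eta$.

If $j,j'\in V$ and $|j-j'|\le n\rho^2$, then $|I_j\cap I_{j'}|\ge n\rho^2/2$. By (9), and by (6) applied to $A_j-A_{j'}$, we get $\|A_j-A_{j'}\|\lesssim\delta\rho^{-5}$. Chaining $\mathcal O(\rho^{-2})$ such comparisons gives $|\gamma_i-A_zS_i|\lesssim\delta\rho^{-7}$ on $V$. The same bound then holds for $|u_z(S_i)|$. Apply (6) on $V$ with a sufficiently large $R\lesssim1$ to obtain
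$$|T^{k_0}u_z|\lesssim\delta\rho^{-7-k_0}\qquad\text{on }B(S_z,H^2r).\tag{11}$$

*Step 4: gluing.* Let $z$ be a center and $j$ a good index, possibly of another sensor, with $|S_j-S_z|\le3Hr$ and $|\gamma_j-\gamma_z|\le3Hr$. Put $U=A_z^{-1}A_j$. By (9),
$$|US_j-S_z|=|A_jS_j-A_zS_z|\le4Hr.$$
So $US_j$ lies in the ball of (11), and $|US_j-S_j|\le7Hr\le\sqrt r$. Since $f\circ U-f=u_j-u_z\circ U$, the bounds (8), (10) and (11) yield $\|A_j-A_z\|\lesssim\delta\rho^{-7-k_0}/\mu$.

This comparison applies within a stretch, between adjacent stretches, and between the first stretches of any two sensors. Each walk has $\lesssim r^{-2}\le\rho^{-2}$ stretches. Hence one isometry $A$ satisfies
$$\|A_j-A\|\lesssim\delta_*:=\delta/\mu^2\asymp n^{-\kappa+\varepsilon/2}\qquad\text{for all good }j.$$

It follows that $|\gamma_j-AS_j|\lesssim\delta_*$ for good $j$. For every other $j$, comparison with the center of its stretch gives $|\gamma_j-AS_j|\lesssim r$. Also $|g\circ A-f|\lesssim\delta_*$ on the balls in (11). In the original coordinates $A$ becomes $\tilde\Sigma^{1/2}A\Sigma^{-1/2}$, and (b) follows.

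Finally, the walk is independent of $X$. So by (14) with one point, a given $j$ is at most $M$ and not good with probability at most a power of $\eta$. This proves (a) for small $c$. $\square$

The stopping rule removes the affine ambiguity. Let $\hat X_i$ be the estimate from trial $i$, and put
$$F_s(x)=\mathbb P(X(s)\le x),\qquad\hat F_s(x)=\frac1N\sum_{i=1}^N1\big(\hat X_i(s)\le x\big).$$

**Theorem 2.** *Assume (A1) and (A2). Suppose that the identity is the only linear map taking $\mathcal P$ onto itself, and that $n^\alpha\le m\le n$ for a fixed $\alpha>0$. Then Theorem 1(a) holds with $A=\mathrm{Id}$. For every $\varepsilon>0$, all large $n$ and all $N$,*
$$\mathbb P\Big(\sup_{s\in\mathcal P}|\hat X(s)-X(s)|>n^{-\kappa+\varepsilon}\Big)\le\frac2n,\qquad \sup_{s\in\mathcal P}\mathbb E\sup_x|\hat F_s(x)-F_s(x)|\le Cn^{-\kappa+\varepsilon}+\sqrt{\frac{\pi}{2N}}.$$

*Proof.* Keep the notation of the preceding proof. We first show that the walks cover $\mathcal P$. Choose $r_0$ with $B(0,2r_0)\subset\mathcal P$. Fix $s\in\mathcal P$ and let $p_i=(1-2^{-i})s$. By convexity, $B(p_i,2r_02^{-i})\subset\mathcal P$.

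For $i=0,1,\dots$, require the next $\lfloor n4^{-i}\rfloor$ steps to follow the segment from the current position to $p_{i+1}$, to within $r_02^{-i}/4$. The walk then stays in $\mathcal P$. By Donsker's theorem and the full support of Brownian motion, each requirement has conditional probability bounded below while $2^{-i}\ge n^{-1/4}$.

After $\mathcal O(\log(1/r))$ stages the walk is within $r^2$ of $s$. This has probability at least $r^{C_1}$, with $C_1$ independent of $s$ and $c$. If $s\in\partial\mathcal P$, aim the last stage at $(1+2^{-i})s$, which is at distance at least $2r_02^{-i}$ from $\mathcal P$. Then the final location $S_M$ is within $r^2$ of $s$.

Take $c$ so small that $mr^{C_1}\ge n^{\alpha/2}$. A union bound over a net shows that, with overwhelming probability, every point of $\mathcal P$ is within $2r^2$ of a sampling location, and every point of $\partial\mathcal P$ is within $2r^2$ of a final location.

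Let $q$ be as in Appendix C. Within distance $r$ of each point of an $r$-net of $\partial\mathcal P$ there are then $q$ final locations at mutual distances of order $r$. Apply (14) conditionally on the walks. With probability $1-\mathcal O(n^{-2})$, every boundary point is within $2r$ of a *good* final location $p$. For such $p$, (3) and Step 4 give
$$\operatorname{dist}(p,\partial\mathcal P)+\operatorname{dist}(Ap,\partial\mathcal P)\lesssim\delta_*.$$

Also $|A0|\lesssim r$. Hence any limit of such maps $A$ as $n\to\infty$ is linear and invertible, and sends $\partial\mathcal P$ into $\partial\mathcal P$. It preserves the gauge function of $\mathcal P$, so it is the identity. By compactness, $\|A-\mathrm{Id}\|=o(1)$ uniformly on the event considered.

In the relative interior of a facet with unit normal $\nu$, fix $d$ affinely independent points, and take a good final location $p$ near each. The boundary points nearest to $p$ and to $Ap$ lie on this facet, so $|\nu\cdot(Ap-p)|\lesssim\delta_*$. By affine interpolation, this bound holds on the whole facet. The normals at a vertex span $\mathbb R^d$, so $A$ moves every vertex by $\lesssim\delta_*$. Thus $\|A-\mathrm{Id}\|\lesssim\delta_*$. Together with Step 4 and the covering property, this proves the claims about $\hat S_j$ and $\hat X$.

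By (A2), $X(s)$ has a uniformly bounded density. So the CDF of $\hat X(s)$ is within $Cn^{-\kappa+\varepsilon}$ of $F_s$. The empirical CDF of $N$ i.i.d. variables deviates from their CDF by more than $t$ in sup norm with probability at most $2e^{-2Nt^2}$ (Massart [1990]). Integrating over $t$ completes the proof. $\square$

In a square, any interior starting point off the four axes of symmetry satisfies the hypothesis. The hypothesis cannot be dropped, since applying a linear symmetry of $\mathcal P$ to both the field and the steps leaves all readings unchanged.

## 4 Lower bound for localization using location-unaware samples

**Theorem 3.** *Assume (A1) and (A2). Let $v=0$ and let $\zeta$ be standard Gaussian. Fix $t>0$, and let $j=\lfloor tn\rfloor$ and $\epsilon_n=o(n^{-\kappa})$. For any estimators $\tilde S$ computed from the field $X$ and the readings of all sensors,*
$$\mathbb P\big(j\le M,\ |\tilde S-S_j|\le\epsilon_n\big)\to0.$$
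*This remains true if $\tilde S$ may also use all locations $S_i$ with $i\le j_-:=j-b$ or $i\ge j_+:=j+b\lceil\log^2n\rceil$.*

Since $\mathbb P(j\le M)$ is bounded away from zero, the localization exponent in Theorem 2 is optimal for every $d$.

*Proof.* We construct walks that have almost the correct law and identical readings, but different positions at time $j$.

*Step 1: coordinates.* Condition on $X=f$. Let $O$ be the set of interior points of $\mathcal P$ where each $\nabla\Phi_\ell$, $\ell\le L$, has the largest rank attainable by any function. It is open, and by (A2) and Fubini's theorem it almost surely has full measure in $\mathcal P$.

Near a point of $O$, choose coordinates $x=(x^0,\dots,x^L)$ in blocks, such that $x^0=f$ and $(x^0,\dots,x^\ell)$ is a maximal sublist of $\Phi_\ell$ with independent gradients. The block $x^L$ is nonempty by (1). On a small coordinate box, $\Phi_\ell$ is a function of $x^0,\dots,x^\ell$.

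Let $\sigma(x)$ be the lower triangular Cholesky factor of the Gram matrix of the gradients of these coordinates. Its rows in block $\ell$, denoted by $\sigma^\ell$, are determined by entries of $G_\ell$. Therefore
$$\sigma^\ell(x)\text{ depends only on }x^0,\dots,x^{\min(\ell+1,L)}.$$
Extend $\sigma$ to $\mathbb R^d$ by projecting each coordinate onto the box. The extension keeps this property. It is bounded and Lipschitz, with diagonal bounded below.

The point $S_{j_-}$ has a bounded density. Discarding an event of arbitrarily small probability, we may assume that it lies in a compact subset of $O$, covered by the inner halves of finitely many boxes. Condition also on the other sensors, on the walk up to $j_-$, and on its increments after $j_+$. With probability $1-o(1)$ the walk stays in its box during $[j_-,j_+]$. The data are then determined by $(x^0_i)_{j_-\le i\le j_+}$ and $x_{j_+}$.

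*Step 2: a Gaussian chain.* On $|z|\le\log n$, the conditional density of $z=\sqrt n(x_{i+1}-x_i)$ equals the $N(0,\sigma\sigma^T(x_i))$ density times $1+\mathcal O(n^{-1/2}\log^3n)$, by Taylor expansion of the coordinate change. Both laws give mass $\mathcal O(n^{-2})$ to the complement. So their Hellinger affinity is $1-\mathcal O(n^{-1}\log^6n)$.

Multiplying over the window, with the chains stopped on leaving the box, gives affinity $1-\mathcal O(\tau\log^8n)$. At total variation cost $o(1)$, we may therefore assume
$$x_{i+1}=x_i+\sigma(x_i)z_i/\sqrt n,\qquad z_i\text{ i.i.d. standard Gaussian}.$$

*Step 3: coupling.* Take $h=o(\delta)$ and a unit vector $w$ in block $L$. Define $x'_i=x_i+e_i$ by $e_{j_-}=e_{j_+}=0$, by $e^0_i=0$, and, for $1\le\ell\le L$ and $i+1<j_+$, by
$$e^\ell_{i+1}=\Big(1-\frac1{b_\ell}\Big)e^\ell_i+\frac{\big(\sigma^\ell(x'_i)-\sigma^\ell(x_i)\big)z_i}{\sqrt n}+1(\ell=L,\,i<j)\frac{hw}b.$$
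The chains $x$ and $x'$ produce exactly the same data. With $E_\ell(i)=\mathbb E|e_i^\ell|^2$, convexity of the square gives
$$E_\ell(i+1)\le\Big(1-\frac1{b_\ell}\Big)E_\ell(i)+\frac Cn\sum_{k\le\min(\ell+1,L)}E_k(i)+1(\ell=L,\,i<j)\frac{h^2}b.$$

Put $\omega_i=(1-1/(2b))^{\max(i-j,0)}$ and $\bar E_\ell=C_\ell h^2b_\ell^2/b^2$. Induction on $i$ gives $E_\ell(i)\le\bar E_\ell\omega_i$, provided that
$$C\tau_\ell\sum_{1\le k\le\min(\ell+1,L)}\bar E_k+1(\ell=L)h^2\le\bar E_\ell/2.$$
The terms with $k\le\ell$ contribute $o(\bar E_\ell)$, and $\tau_\ell b_{\ell+1}^2\asymp b_\ell^2$. So the condition holds for large $n$ if $C_L=4$ and each ratio $C_\ell/C_{\ell+1}$ is a large constant.

Given the past of both chains, $x'_{i+1}-x'_i$ is Gaussian. Its mean in block $\ell\ge1$ is $-e_i^\ell/b_\ell$ plus the forcing term, and its mean in block $0$ is zero. Its covariance factor is $n^{-1/2}\sigma(x_i')$ with the first row replaced by that of $n^{-1/2}\sigma(x_i)$. This matrix is still triangular, and the first rows of $\sigma(x_i)$ and $\sigma(x'_i)$ differ by at most $C|e_i^1|$.

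Since $b_1^2\asymp n$, the expected Kullback–Leibler divergence from the transition in Step 2 is at most
$$Cn\Big(\sum_{\ell\ge1}\frac{E_\ell(i)}{b_\ell^2}+1(i<j)\frac{h^2}{b^2}\Big)\le\frac{C'nh^2\omega_i}{b^2}.$$
The last step, which sets $e_{j_+}=0$, costs at most $Cnh^2\omega_{j_+-1}=o(1)$. Also $\sum_i\omega_i\le3b$. By the chain rule and convexity, the divergence of the law of $x'$ from that of $x$ is at most $Ch^2/\tau+o(1)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

*Step 4: separation.* The vector $e^L_j$ has mean $\vartheta hw$, where $\vartheta=1-(1-1/b)^b\ge1/2$. Its variance is at most $C\tau h^2=o(h^2)$.

Choose $h_0$ with $\epsilon_n=o(h_0)$ and $h_0=o(\delta)$. Fix an integer $p$ and run the coupling for $h=h_0,2h_0,\dots,ph_0$. The $p$ chains give the same $\tilde S$. With probability $1-o(1)$ their positions at time $j$ are at least $h_0/4$ apart, and then $\tilde S$ succeeds for at most one of them. Each has the same success probability as $x$, up to $o(1)$. That probability is therefore at most $1/p+o(1)$, and $p$ is arbitrary. $\square$

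## 5 Values of the exponent

Let $a'_\ell=1,2,4,9,29,259,\dots$ be the partial sums of the sequence given by $\beta_0=\beta_1=1$ and $\beta_{\ell+1}=\beta_\ell(\beta_\ell+3)/2$ for $\ell\ge1$.

**Theorem 4.** *For $d\ge2$,*
$$\min\{\ell:a_\ell\ge d\}\le L\le\min\{\ell:a'_\ell\ge d\}.$$
*In particular, $\kappa=1/4$ for $d=2$, $\kappa=1/8$ for $d=3,4$, $\kappa=1/16$ for $5\le d\le9$, and $\kappa\asymp1/\log d$.*

*Proof.* The lower bound holds because $\nabla\Phi_\ell$ has $a_\ell$ rows. For the upper bound, take $\Sigma=\mathrm{Id}$ and define sets of formal features by $\mathcal B_0=\{f\}$, $\mathcal B_1=\{\Gamma(f,f)\}$ and
$$\mathcal B_{\ell+1}=\{\Gamma(u,w),\ \Gamma(u,f):u,w\in\mathcal B_\ell\}\qquad(\ell\ge1).$$
Then $|\mathcal B_\ell|=\beta_\ell$ and $\mathcal B_\ell\subset\Phi_\ell$. List their elements level by level as $u_1,u_2,\dots$. We show by induction on $d$ that some polynomial $f$ on $\mathbb R^d$ makes $\nabla u_1(0),\dots,\nabla u_d(0)$ independent. For $d=1$ take $f(x)=x$.

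Given such an $f$, consider $f(x)+tyh(x)$ on $\mathbb R^{d+1}$, where $h$ is a polynomial and $t$ is small. A feature $u$ becomes $u(x)+ty\,\mathcal L_uh(x)+\mathcal O(t^2)$, where
$$\mathcal L_f=1,\qquad\mathcal L_{\Gamma(u,w)}=\nabla u\cdot\nabla\mathcal L_w+\nabla w\cdot\nabla\mathcal L_u.$$
The Jacobian determinant of the first $d+1$ features at the origin is $t\sum_{i\le d+1}c_i\mathcal L_{u_i}h(0)+\mathcal O(t^2)$. The cofactors $c_i$ do not depend on $h$, and $c_{d+1}\ne0$. So it suffices to prove that the functionals $h\mapsto\mathcal L_{u_i}h(0)$, $i\le d+1$, are linearly independent.

For $u\in\mathcal B_\ell$, the operator $\mathcal L_u$ has order at most $\ell$. Let $p_u(\xi)$ be its symbol of degree $\ell$ at the origin, and put $\xi_u=\nabla u(0)\cdot\xi$. Then $p_f=1$ and, for $u,w\in\mathcal B_\ell$,
$$p_{\Gamma(u,w)}=\xi_up_w+\xi_wp_u,\qquad p_{\Gamma(u,f)}=\xi_fp_u\ \ \text{if }\ell\ge1.$$

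Up to the level of $u_{d+1}$, these symbols involve only the independent variables $\xi_{u_1},\dots,\xi_{u_d}$. Symbols of level $\ell$ involve only variables of lower levels. Suppose that the symbols of level $\ell$ are independent, and consider a linear relation at level $\ell+1$. Taking the coefficient of each $\xi_u$, $u\in\mathcal B_\ell$, shows that all terms of the first kind have coefficient zero. Dividing by $\xi_f$ shows the same for the second kind.

Thus the symbols within each level are independent. Looking at the highest level in a relation among the functionals proves their independence. Finally, the recursions give $\log a_\ell\asymp\log a'_\ell\asymp2^\ell$, so $\kappa\asymp1/\log d$. $\square$

## 6 Conclusions

Noiseless readings of one smooth, non-degenerate random field locate a randomly walking sensor, up to an affine map, in any dimension. The optimal localization exponent is $2^{-L-1}$, and ignorance of the field and of the step distribution does not change it. In a convex polytope with no linear symmetry about the starting point, multiple location-unaware sensors learn the distribution of the field at a polynomial rate.

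The lower bound concerns localization, and the CDF rate is not claimed to be optimal. The results are asymptotic and have not been tested experimentally. Efficient algorithms, measurement noise, and fields that change during a trial remain to be studied.

## References

- I. Benjamini and H. Kesten. Distinguishing sceneries by observing the scenery along a random walk path. *J. Anal. Math.*, 69, 1996.
- K. Burdzy. Some path properties of iterated Brownian motion. In *Seminar on Stochastic Processes 1992*, 1993.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.
- D. Foster and D. Nelson. Continuous record asymptotics for rolling sample variance estimators. *Econometrica*, 64, 1996.
- C. Garcia, L. Perea Durán, A. Venezia, and A. Conradie. From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423, 2026.
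- R. Gross. Brownian motion can feel the shape of a drum. arXiv:2011.14153, 2020.
- A. Kumar. On bandlimited field estimation from samples recorded by a location-unaware mobile sensor. *IEEE Trans. Inf. Theory*, 63, 2017.
- M. Löwe and H. Matzinger. Scenery reconstruction in two dimensions with many colors. *Ann. Appl. Probab.*, 12, 2002.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.
- J. Norris. Simplified Malliavin calculus. In *Séminaire de Probabilités XX*, 1986.
- M. Pai. On learning the distribution of a random spatial field in a location-unaware mobile sensing setup. arXiv:2311.02464, 2023.
- M. Pai and A. Kumar. Distribution learning of a random spatial field with a location-unaware mobile sensor. In *NeurIPS*, 2019.
- C. Rastogi and A. Kumar. Mobile sensing of two-dimensional bandlimited fields on random paths. arXiv:1711.04114, 2017.
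- A. Singer and R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*, 25, 2008.
- F. Takens. Detecting strange attractors in turbulence. In *Lecture Notes in Math.*, 898, 1981.
- M. Vetter. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli*, 21, 2015.
- F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.*, 39, 2011.
- B. Zhou. High-frequency data and volatility in foreign-exchange rates. *J. Bus. Econom. Statist.*, 14, 1996.

# Appendix

## A

This appendix bounds the errors of (2) along the unstopped walk. Here $\mathcal O(\cdot)$ denotes a bound in every $L^p$, uniformly in the block index. Fix a level $\ell$ and omit it from the notation. Let $\mathcal G_k$ be generated by $X$ and the first $kb$ steps, and put $\xi_k=Z_k-\Phi(S_{kb})$. We prove by induction on $\ell$ that
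$$\xi_k=\mathcal O(\sqrt\tau),\qquad\mathbb E[\xi_k\mid\mathcal G_k]=\mathcal O(\tau).\tag{12}$$
At level $0$, $\xi_k=0$. Assume (12) at level $\ell$.

The displacement over one block has mean $v\tau$ and covariance $\tau\Sigma$. It is $\mathcal O(\sqrt\tau)$ by Burkholder's inequality. For $\Delta_k=\Phi(S_{(k+1)b})-\Phi(S_{kb})$, Taylor's formula and (A1) therefore give
$$\Delta_k=\mathcal O(\sqrt\tau),\qquad\mathbb E[\Delta_k\mid\mathcal G_k]=\mathcal O(\tau),\qquad\mathbb E[\Delta_k\Delta_k^T\mid\mathcal G_k]=\tau G(S_{kb})+\mathcal O(\tau^{3/2}).$$
Both $\Delta_k$ and $\xi_k$ are $\mathcal G_{k+1}$-measurable, and
$$W_k=(\Delta_k-\xi_k+\Delta_{k+1}+\Delta_{k+2}+\xi_{k+3})(\Delta_{k+1}-\xi_{k+1}+\xi_{k+2})^T.$$

A product of two terms with different indices has $\mathcal G_k$-conditional mean $\mathcal O(\tau^{3/2})$, by conditioning first at the later index. The products with equal indices sum to
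$$\Delta_{k+1}\Delta_{k+1}^T+\big(\Delta_{k+2}\xi_{k+2}^T-\Delta_{k+1}\xi_{k+1}^T\big).$$
The bracket telescopes in $k$. Let $V_k$ be $W_k-\tau G(S_{kb})$ minus the bracket. It is $\mathcal G_{k+4}$-measurable and $\mathcal O(\tau)$, and $\mathbb E[V_k\mid\mathcal G_k]=\mathcal O(\tau^{3/2})$.

Along each residue class modulo $4$, the variables $V_k-\mathbb E[V_k\mid\mathcal G_k]$ are martingale differences. By Burkholder's inequality, $R=\sum_{k=a}^{a+q-1}(W_k-\tau G(S_{kb}))$ satisfies
$$R=\mathcal O(\tau\sqrt q+q\tau^{3/2}),\qquad\mathbb E[R\mid\mathcal G_a]=\mathcal O(\tau+q\tau^{3/2}).\tag{13}$$
In particular, $R=\mathcal O(\sqrt\tau)$ when $q\le1/\tau$.

Now take $q=q_\ell-3$ and $\tau'=q_\ell\tau$, so that $\tau'\asymp\sqrt\tau\asymp1/q$. By (13), $R/\tau'$ is $\mathcal O(\sqrt{\tau'})$ with conditional mean $\mathcal O(\tau')$. Taylor's formula gives the same two bounds for $q_\ell^{-1}\sum_{k=a}^{a+q-1}G(S_{kb})-G(S_{ab})$. Adding them proves (12) at level $\ell+1$.

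## B

This appendix proves (6). For a bounded measurable path $\omega$ on $[0,1]$, let
$$\nu(\omega)=\min_P\sup_{t\le1}\Big|\int_0^tP(\omega_{t'})\,dt'\Big|,$$
where $P$ ranges over polynomials of degree less than $D$ with unit coefficient norm. This functional is continuous in the sup norm. It vanishes at a continuous path only if some nonzero $P$ vanishes along that path.

For Brownian motion this has probability zero. Indeed, take as many distinct positive times as the dimension of the polynomial space. The interpolation determinant is a nonzero polynomial in the positions at these times, and those positions have a joint density.

Given $I\subset[0,nH]$, put $p=\lfloor|I|/H\rfloor$. Uniformly in $I$, we have $p\to\infty$ and $p/n\to0$. By Donsker's theorem, the path $t\mapsto\sqrt{n/p}\,(S_{a+\lfloor pt\rfloor}-S_a)$ has $\nu\ge c_1$ with probability at least $1/2$, for a constant $c_1>0$.

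The interval $I$ contains $\lfloor H\rfloor$ disjoint pieces of length $p$, and their increments are independent. By a union bound, with overwhelming probability every $I$ of every sensor contains a piece with $\nu\ge c_1$. Let this piece start at $a$.

For any $P$ of degree less than $D$, the polynomial $y\mapsto P(S_a+\sqrt{p/n}\,y)$ then has coefficient norm at most $2H\|P\|_I/c_1$. Since $|S_a-S_j|\le H\sigma$, the ball $B(S_j,R\sigma)$ corresponds to a subset of $\{|y|\le CR\sqrt H\}$. This proves (6) for $P$.

For general $u$, let $P$ be its Taylor polynomial of degree $D-1$ at $S_j$. Then $\|u-P\|_I\le C\Lambda(H\sigma)^D$, and $\sigma^i|\nabla^i(u-P)|\le CR^D\Lambda\sigma^D$ on the ball. Thus (6) holds for $u$.

## C

This appendix proves (7) and (8). For a fixed nonzero polynomial $J$ there are $C,c_1>0$ such that
$$\operatorname{vol}\{|z|\le R:|J(z)|\le t\}\le CR^Ct^{c_1}\qquad(R\ge1,\ t>0);$$
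see Carbery and Wright [2001]. Take $t=\sqrt\eta$, and let $R$ be a small power of $1/\eta$. The volume is then at most $\eta^{c_2}$ for some $c_2>0$. By (A1), the vector of derivatives on which $J$ depends is everywhere bounded by $R$ with overwhelming probability.

Hence by (A2), for $q$ points of $\mathcal P$ at mutual distances at least $r^2$,
$$\mathbb P\Big(\max_{i\le q}|J(s_i)|\le\sqrt\eta\Big)\le C_qr^{-C_q}\eta^{c_2q}+n^{-4}.\tag{14}$$
For $q=1$ the factor $r^{-C_q}$ is absent. Fix $q$ with $\eta^{c_2q}\le n^{-4}$, and then take $c$ so small that (14) is at most $n^{-3}$ and $r^{-d}\le n$. Near each point of an $r/2$-net of $\mathcal P$, choose $q$ such points within distance $r/2$. A union bound gives (7).

For (8), center the coordinates at $s$ and consider isometries with $|U0|\le1$. Write those near the identity as $U=e^{\beta\Xi}$, where $\Xi$ is an infinitesimal isometry of unit norm and $0<\beta\le\beta_0$. For the others, which lie in a compact set not containing the identity, put $\beta=1$. In both cases $\beta\asymp\|U-\mathrm{Id}\|$. Define
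$$\mathcal Rf=\beta^{-1}T^{k_0}(f\circ U-f)(0).$$

Near the identity, $\mathcal Rf=\int_0^1T^{k_0}((\Xi f)\circ e^{t\beta\Xi})(0)\,dt$, which extends to $\beta=0$. The parameters, including $s$, now range over a compact set with $t$-nets of size $\mathcal O(t^{-d'})$. When $\|f\|_{C^K}\le H$, the vector $\mathcal Rf$ is $CH$-Lipschitz in the parameters on each of the two pieces of this set.

On polynomials of degree at most $k_0$, each $\mathcal R$ has rank at least $k_0/2$. To see this, apply it to $l^p$ for odd $p\le k_0$, where the linear form $l$ is chosen as follows.

- If $Uy=w+Qy$ with $Q\ne\mathrm{Id}$, take $l\circ Q\ne l$. The image has degree $p$.
- If $Uy=w+y$ with $w\ne0$, take $l(w)\ne0$. The image has degree $p-1$.
- If $\beta=0$, take $\Xi l\not\equiv0$. The image is $p\,l^{p-1}\Xi l$.

In each case the images are nonzero and have distinct degrees. By compactness, on polynomials of degree less than $D$, the $(k_0/2)$th largest singular value of $\mathcal R$ is bounded below uniformly.

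Restrict now to parameters with $|U0|\le\sqrt r$. Since $|U0|\le C\beta$, replacing $f$ by its Taylor polynomial of degree $D-1$ changes $\mathcal Rf$ by at most $CHr^{(D-k_0-1)/2}\le\mu$. The Taylor coefficients have a bounded density by (A2). So for fixed parameters,
$$\mathbb P\big(|\mathcal Rf|\le2\mu,\ \|f\|_{C^K}\le H\big)\lesssim\mu^{k_0/2}.$$
Take a union bound over a net of the restricted parameter set with mesh $\mu/(CH)$. On the overwhelming event $\|f\|_{C^K}\le H$, and outside probability $\lesssim\mu^{k_0/2-d'}\le n^{-3}$, we have $|\mathcal Rf|\ge\mu$ for all these parameters. This is (8).

## D

This appendix proves (9) from (4), (5) and (6). Let $j$ be good. Write $G_\Psi=\nabla\Psi\nabla\Psi^T$. This is a principal submatrix of $G$, with determinant $(\det\nabla\Psi)^2$.

Apply (5) to $I_j$ and use the increment bounds. This gives
$$|G^g(\gamma_j)-G^f(S_j)|\lesssim\delta\rho^{-2}+\rho\le2\eta^{10},$$
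and so $|\det\nabla\Psi^g(\gamma_j)|\ge\eta/2$. Hence the inverses of $\nabla\Psi^g$ and $\nabla\Psi^f$ have norm $\lesssim1/\eta$ on the balls of radius $\eta^2$ about $\gamma_j$ and $S_j$, respectively.

On the first ball, $\nabla\Psi^g$ varies by $\lesssim\eta^2$. By the inverse function theorem, $\Psi^g$ is invertible there, its inverse has Lipschitz constant $\lesssim1/\eta$, and its image contains $B(\Psi^g(\gamma_j),\eta^4)$. By (4), the map $\psi=(\Psi^g)^{-1}\circ\Psi^f$ is defined on $B(S_j,\eta^5)$, and
$$|\gamma_i-\psi(S_i)|\lesssim\delta/\eta\qquad(i\in I_j).\tag{15}$$
Repeated differentiation of $\Psi^g\circ\psi=\Psi^f$ gives $|\nabla^i\psi|\lesssim\eta^{1-2i}$ for $1\le i\le D$.

Let $E=G^g_\Psi\circ\psi-G^f_\Psi$. By (5) and (15), $\|E\|_{I_j}\lesssim\delta\rho^{-2}$. Also $|\nabla^DE|\lesssim\eta^{-2D}$, and $(\rho/\eta^2)^D\le1/n$. Apply (6) with $R=H$. On a ball about $S_j$ of radius at most $2H\rho$, containing all $S_i$ with $i\in I_j$, it gives
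$$|E|+\rho|\nabla E|\lesssim\delta\rho^{-2}.$$

Put $h=\nabla\psi^T\nabla\psi$. The chain rule gives
$$h^{-1}=\mathrm{Id}+(\nabla\Psi^f)^{-1}E\,(\nabla\Psi^f)^{-T}.$$
Hence $|h-\mathrm{Id}|+|\nabla h|\lesssim\delta\rho^{-4}$ on this ball. In particular, $\nabla\psi(S_j)$ is within $\lesssim\delta\rho^{-4}$ of an orthogonal matrix $Q$. The identity
$$2\,\partial_a\partial_b\psi\cdot\partial_c\psi=\partial_ah_{bc}+\partial_bh_{ac}-\partial_ch_{ab}$$
gives $|\nabla^2\psi|\lesssim\delta\rho^{-4}$.

Thus $\psi$ is within $\lesssim\delta\rho^{-4}$ of the isometry $A_jy=\psi(S_j)+Q(y-S_j)$ on the ball. Together with (15), this proves (9).
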